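# Collaborative online ranking for desynchronized tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating systems often serve many related ranking tasks at once, splitting each task's model into a global part and a personalized part. For $N$ tasks that predict simultaneously for $T$ rounds, Li et al. proved the regret bound $(V+NU)L\sqrt T$. Here the losses are convex and $L$-Lipschitz, $U$ is the radius of the global part, and $V$ is the sum of the personalized radii. We give a deterministic algorithm for the same protocol that retains this bound, up to a constant, on every sequence. When the task streams are independent, its expected regret is
$$O\Big(L\Big(V\sqrt T+U\sqrt{NT+\textstyle\sum_t\Delta_t^2}\Big)\Big).$$
The coefficient $\Delta_t\le N$, unknown to the algorithm, measures how much the laws of the streams change when one earlier example is deleted. For $T\ge N$, the factor $N$ falls to $\sqrt N$ on all independent stationary streams, with no mixing or smoothness assumption. The same holds for arbitrary fixed streams whose starting times are independent and uniform over $\lceil\sqrt N\rceil$ rounds. We prove a matching lower bound for $T\ge N$ and nonincreasing coefficients.

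**Keywords** Learning to rank · Online learning · Multitask learning · Dependent data

## 1 Introduction

Many services predict a grade on an ordered scale, such as the number of stars that a viewer will give to a film. Each user defines a ranking task, and the data of each task arrive over time. Users agree on many things and differ on others. It is therefore natural to write each model as a global vector plus a personalized vector [11], in the hope that all users share the cost of learning the global one.

Li et al. [13] developed this idea for online ranking. In every round their algorithm COR-LT ranks one instance for each of $N$ tasks, receives the labels, and takes a subgradient step. Suppose that the global comparator has norm at most $U$ and the personalized comparators have norms at most $V_i$. Put $V=\sum_iV_i$. With a tuned step size for each component, Theorem 1 of [13] gives
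$$\mathrm{Regret}_T\le (V+NU)L\sqrt T. \tag{1}$$

This bound charges for the global vector $N$ times. In fact, $N$ separate runs of subgradient descent also satisfy (1), so it certifies no benefit from collaboration. If the examples arrive one at a time, with feedback after each, the factor $N$ can be replaced by $\sqrt N$ [3, 4]. Under simultaneous prediction this is impossible in the worst case, because all tasks may meet the same surprise in the same round.

We show that this worst case needs synchronized tasks. Our contributions are the following.

- **An adaptive form of (1).** Theorem 2 gives one algorithm that satisfies (1) up to a constant on every sequence. For independent tasks, it replaces $N\sqrt T$ in expectation by $\sqrt{NT+\sum_t\Delta_t^2}$, where $\Delta_t$ measures synchronization. The theorem also allows groups of dependent tasks. The algorithm needs only $U$, the $V_i$ and $L$, which (1) needs as well.
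- **A gain on dependent and adversarial streams.** For $T\ge N$, the expected regret is $O((V+\sqrt N\,U)L\sqrt T)$ on independent stationary streams, however long their memory. If arbitrary fixed streams pause independently with probability $q$ in each round, the global term is $O(UL(\sqrt{NT}+N\sqrt{\ln(eT)/q}))$.
- **Lower bounds.** The bound is optimal up to a constant for $T\ge N$ and nonincreasing coefficients. For general convex losses, the gain is unavailable to deterministic algorithms that only linearize the losses at the models they play. It also fails if stationarity is weakened to time-invariant marginals.

Section 2 discusses earlier work, and Sect. 3 fixes the protocol. Section 4 contains the algorithms and their guarantees, and Sect. 5 the lower bounds. Section 6 closes with limitations. All proofs are in Appendix A.

## 2 Related work

The threshold model of ranking used here is that of PRank [7]. Online multitask learning with one active task per round was studied by Cavallanti et al. [3] and Cesa-Bianchi et al. [4]. The latter prove matching upper and lower bounds in terms of the variance of the task models. Both analyses use feedback between consecutive examples.

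For simultaneous tasks, Cutkosky's technique of adding learners [8] removes the tuning from (1). Up to logarithms, it also replaces $NL\sqrt T$ by $(\sum_t\|\sum_i\mathbf g_t^i\|^2)^{1/2}$ plus a lower-order term, where the $\mathbf g_t^i$ are the observed subgradients. For nonsmooth losses these sums need not be small, even if the data never change (Proposition 1).

A $\sqrt N$ gain from batches of i.i.d. examples is known for smooth losses [9]. Wang et al. [24] obtain it for nonsmooth losses with proximal steps. Sachs et al. [17] interpolate between stochastic and adversarial data for smooth expected losses.

The closest work is that of Chen et al. [5], who extend this interpolation to nonsmooth losses by implicit optimistic updates. Their variance term has a supremum over models inside the expectation. For the hinge loss in high dimension, it can be of order $N^2$ per round even on i.i.d. data, since a model can activate the hinge on exactly the sampled examples. In both [5] and [17], drift refers to the distributions chosen given the past, which can change sharply along a stationary stream.

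Guarantees for dependent data usually involve mixing coefficients or a mixing time [1, 12, 14]. They concern population quantities, whereas we study regret. Tu et al. [22] avoid mixing by using many independent trajectories, in linear regression with martingale noise. Sherman et al. [19] use stability to analyze streams in random order.

Our main algorithm is built from known parts: optimistic regularized leaders [6, 16], and doubling on an observed gap as in AdaHedge [23]. The analysis uses the stability of regularized minimizers [2, 18] and couplings in the spirit of shift-coupling [21]. The new step is Lemma 2, which moves the clock of a single task and needs no decay of dependence. To our knowledge, the resulting bounds for general stationary, delayed and paused streams are new.

## 3 Problem setting

In round $t\in[T]$, the learner chooses a model for each task $i\in[N]$ and uses it to rank the task's instance. Only afterwards are the labels of the round revealed. An example $z=(\mathbf x,y)$ consists of an instance $\mathbf x\in\mathbb R^d$ and a rank $y\in[k]$. Put $l[r]=1$ for $r<y$ and $l[r]=-1$ otherwise. The loss of weights $\mathbf w$ and thresholds $\mathbf b$ in [13] is
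$$\sum_{r=1}^{k-1}\max\{0,\,1-l[r](\mathbf w\cdot\mathbf x-b[r])\}. \tag{2}$$
If $\|\mathbf x\|\le R$, it is Lipschitz in $(\mathbf w,\mathbf b)$ with constant $L=\sqrt{(k-1)^2R^2+k-1}$.

From now on, $\mathbf w\in\mathbb R^p$ denotes the weights and thresholds together. Like (1), our upper bounds hold for any measurable loss $\ell(\mathbf w;z)$ that is convex and $L$-Lipschitz in $\mathbf w$. Examples lie in a standard Borel space. This space may contain an *idle* example, whose loss is identically zero.

Write $\ell_t^i=\ell(\cdot\,;z_t^i)$. For positive radii $U,V_1,\dots,V_N$, the regret of the played models $\mathbf w_t^i$ is
$$\mathrm{Regret}_T=\sum_{t,i}\ell_t^i(\mathbf w_t^i)-\min_{\|\mathbf u\|\le U,\ \|\mathbf v^i\|\le V_i}\ \sum_{t,i}\ell_t^i(\mathbf u+\mathbf v^i).$$
For random data the minimum stays inside the expectation, so the comparator is chosen in hindsight.

The *stream* of task $i$ is $(z_1^i,\dots,z_T^i)$. It is *stationary* if any two of its windows of equal length have the same law. Different tasks may have different laws. Deterministic streams count as independent.

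## 4 Collaborative online ranking for desynchronized tasks

### 4.1 Collaboration by replay

We begin with an inexpensive method for exactly stationary streams. Time is cut into epochs of doubling length. Before an epoch, the learner replays old data one task after another and records the global vector that each task inherits from its predecessors. Each task then starts the epoch from its recorded vector. Such warm starts are familiar from meta-learning [10]. Subgradients are chosen by a fixed measurable rule.

**ALGORITHM 1:** Collaborative online ranking by replay

1. **Input:** $U,V_1,\dots,V_N,L,T$. Play $\mathbf 0$ for every task in round 1.
2. For $m=1,2,4,\dots$ with $m<T$, perform steps 3–5.
3. Set $n=\min\{m,T-m\}$, $\tau=U/(L\sqrt{Nn})$, $\eta_i=V_i/(L\sqrt n)$ and $\mathbf u=\mathbf 0$.
4. For $i=1,\dots,N$ in turn, record $\mathbf u^{[i]}=\mathbf u$, set $\mathbf w=\mathbf u$, and replay task $i$. That is, for $t=1,\dots,n$, take $\mathbf g\in\partial\ell_t^i(\mathbf w)$ and update $\mathbf w\leftarrow\mathbf w-(\tau+\eta_i)\mathbf g$ and $\mathbf u\leftarrow\mathbf u-\tau\mathbf g$.
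5. In rounds $m+1,\dots,m+n$, task $i$ runs online subgradient descent from $\mathbf u^{[i]}$ with step size $\tau+\eta_i$.

**Theorem 1** *If the task streams are independent and stationary, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}_T\le NUL+\tfrac72\,(V+\sqrt N\,U)L\sqrt T.$$

**Remark** The algorithm evaluates at most $2NT$ subgradients, twice as many as COR-LT. Its guarantee requires exact stationarity. The next two subsections remove this requirement.

### 4.2 A measure of synchronization

Partition the tasks into groups whose streams are mutually independent. Dependence within a group is unrestricted, so a single group is always admissible. Let $z_t^G$ be the tuple of examples of group $G$ in round $t$.

**Definition** For $t\ge2$, consider couplings of $(z_1^G,\dots,z_t^G)$ with a sequence $(z_1',\dots,z_{t-1}')$ that has the law of $(z_1^G,\dots,z_{t-1}^G)$. The coupling *succeeds* if the second sequence results from the first by deleting one of its first $t-1$ entries. The *deletion coefficient* $\delta_t^G$ is the infimum of the probability of failure. Set $\delta_1^G=1$, and put
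$$M=\sum_G|G|^2,\qquad \Delta_t=\sum_G|G|\,\delta_t^G.$$

A small coefficient means that the present example could equally well have arrived one round earlier, after almost the same history. We always have $M\le N^2$ and $\Delta_t\le N$. For independent tasks, $M=N$.

### 4.3 Collaboration by optimistic leaders

We store all parameters in a matrix $\Theta\in\mathbb R^{p\times(N+1)}$ with Frobenius norm $\|\Theta\|$. Task $i$ uses the model $\Theta\phi_i$, where
$$\phi_i=U\mathbf e_0+\sqrt{VV_i}\,\mathbf e_i .$$
A comparator corresponds to the matrix with columns $\mathbf u/U$ and $\mathbf v^i/\sqrt{VV_i}$, which satisfies $\|\Theta\|^2\le2$.

Let $f_t(\Theta)=\sum_i\ell_t^i(\Theta\phi_i)$ and $F_t=f_1+\dots+f_t$, with $f_0=F_0=0$. For $\lambda>0$, define
$$\begin{aligned}
P_t(\lambda)&=\arg\min_\Theta\ \tfrac\lambda2\|\Theta\|^2+F_{t-1}(\Theta)+f_{t-1}(\Theta),\\
Q_t(\lambda)&=\arg\min_\Theta\ \tfrac\lambda2\|\Theta\|^2+F_t(\Theta).
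\end{aligned} \tag{3}$$
The first problem uses the previous round as a forecast of the coming one. The second uses the true losses. We measure the cost of the forecast by
$$W_t(\lambda)=(f_t-f_{t-1})(P_t(\lambda))-(f_t-f_{t-1})(Q_t(\lambda)). \tag{4}$$

**ALGORITHM 2:** Collaborative online ranking by optimistic leaders

1. **Input:** $U,V_1,\dots,V_N,L$.
2. **Initialize:** $\lambda=2L\sqrt{V^2+N^2U^2}$ and $S=0$.
3. For $t=1,2,\dots$, perform steps 4–6.
4. Play $\mathbf w_t^i=P_t(\lambda)\phi_i$ for every task $i$.
5. Receive the labels and add $W_t(\lambda)$ to $S$.
6. If $S>\lambda$, double $\lambda$ and reset $S$ to zero.

For the loss (2), each round requires two convex quadratic programs of polynomial size. The algorithm is told neither the groups, nor their coefficients, nor $T$. The following is our main result.

**Theorem 2** *Let the losses be convex and $L$-Lipschitz. For every $T$, Algorithm 2 has both of the following properties.*

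*(a) On every sequence of examples,*
$$\mathrm{Regret}_T\le20\,(V+NU)L\sqrt T.$$

*(b) For every law of the examples and every partition of the tasks into independent groups,*
$$\mathbb E\,\mathrm{Regret}_T\le62\,L\left(V\sqrt T+U\sqrt{MT+\sum_{t=1}^T\Delta_t^2}\right).$$

The coefficients are easy to bound in several natural models.

**Corollary 1** *For independent tasks, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Regret}_T\le62\,L\big(V\sqrt T+U\sqrt{NT}+UN\rho\big)$$
*in each of the following cases.*

1. *Every stream is stationary, and $\rho=1$.*
2. *Every stream has independent entries, whose laws in rounds $t-1$ and $t$ are within total variation distance $\varepsilon_t$. Here $\rho^2=1+\sum_{t\ge2}\varepsilon_t^2$.*
3. *Every task follows an arbitrary fixed list of examples, after a number of idle rounds that is uniform on $\{0,\dots,h-1\}$. Here $\rho^2=1+T/h^2$.*
4. *Every task has an arbitrary fixed list. In each round it independently idles with probability $q>0$, and otherwise takes its next example. Here $\rho^2=1+(1+\ln T)/(4q)$.*

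**Remark** Case 1 includes stationary Markov chains with any mixing time, nonergodic streams, and uniformly random permutations or cyclic rotations of fixed lists. In cases 3 and 4, an adversary who knows the algorithm may choose all the lists jointly. Only the timing is random. For fixed $N$ and any fixed $q>0$, the leading global term as $T$ grows is of order $UL\sqrt{NT}$.

## 5 Lower bounds

The first result concerns the dependence on $M$ and on the coefficients.

**Theorem 3** *Fix a partition, positive radii, and numbers $1\ge\delta_2\ge\dots\ge\delta_T\ge0$. There is a convex $L$-Lipschitz loss with the following property. For every algorithm, possibly randomized, some law with independent groups and $\delta_t^G\le\delta_t$ for all $G$ and $t\ge2$ gives*
$$\mathbb E\,\mathrm{Regret}_T\ge\frac L4\left(V\sqrt T+U\sqrt{MT+N^2\sum_{t=2}^T\delta_t^2}\right).$$
*If $U+V_i\le1$ for all $i$, one can take the ranking loss (2) with $d=1$ and $L=\sqrt{k(k-1)}$.*

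The only term of Theorem 2(b) missing here is $\Delta_1^2=N^2$, which is at most $MT$ when $T\ge N$. Taking a single group shows that (1) cannot be improved by more than a constant over all convex Lipschitz losses and all sequences.

The next two results use general convex losses rather than (2). The first explains why both of our algorithms revisit old losses. It is the classical resisting-oracle construction [15], adapted to our protocol.

**Proposition 1** *Let $p\ge(N+1)T$. Consider a deterministic algorithm that observes each $\ell_t^i$ only through its value and a subgradient at $\mathbf w_t^i$, as COR-LT does. For every $\epsilon>0$, there is a single convex $L$-Lipschitz loss that, repeated for all tasks and rounds, forces $\mathrm{Regret}_T\ge NUL\sqrt T-\epsilon$.*

Such constant streams are independent and stationary, so Theorem 1 and Corollary 1 apply to them. The last result explains why the coefficients involve whole histories.

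**Proposition 2** *Let $T\ge N$ and $p\ge2N^2+N$. For every deterministic algorithm, there are independent streams of convex $L$-Lipschitz losses such that the law of $\ell_t^i$ does not depend on $t$, and yet $\mathbb E\,\mathrm{Regret}_T\ge NUL\sqrt T/13$.*

## 6 Conclusions

We have refined the regret bound for collaborative online ranking so that the cost of the global model depends on how synchronized the tasks are. Over long horizons, independent tasks obtain the $\sqrt N$ rate of one-at-a-time feedback if their streams are stationary or their clocks are sufficiently perturbed.

The gain is in expectation. On worst-case sequences, our guarantee is weaker than (1) by a constant factor, which we have not optimized. As in (1), the radii are inputs. Both algorithms store past examples, and Algorithm 2 is much more expensive than COR-LT. Whether Theorem 2 can be attained at the cost of COR-LT remains open.

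## A Appendix

### A.1 Proof of Theorem 1

Subtracting $\ell(\mathbf 0;z)$ from each loss leaves the regret unchanged and makes all quantities below bounded. Fix an epoch and a comparator $(\mathbf u_*,\mathbf v_*^1,\dots,\mathbf v_*^N)$.

During the replay of task $i$, the vector $\mathbf v^i=\mathbf w-\mathbf u$ starts at zero and moves by $-\eta_i\mathbf g$ in each step. Consider
$$\frac{\|\mathbf u-\mathbf u_*\|^2}{2\tau}+\sum_j\frac{\|\mathbf v^j-\mathbf v_*^j\|^2}{2\eta_j}.$$
Expanding the squares and using convexity, each step decreases this quantity by at least
$$\ell_t^i(\mathbf w)-\ell_t^i(\mathbf u_*+\mathbf v_*^i)-(\tau+\eta_i)L^2/2.$$
Sum over the $Nn$ steps. The replay loss exceeds the best comparator loss on rounds $1,\dots,n$ by at most
$$\frac{U^2}{2\tau}+\sum_i\frac{V_i^2}{2\eta_i}+\frac{nL^2}2\sum_i(\tau+\eta_i)=(V+\sqrt N\,U)L\sqrt n. \tag{5}$$

The vector $\mathbf u^{[i]}$ depends only on tasks $1,\dots,i-1$, so it is independent of stream $i$. By stationarity,
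$$(\mathbf u^{[i]},z_1^i,\dots,z_n^i)\quad\text{and}\quad(\mathbf u^{[i]},z_{m+1}^i,\dots,z_{m+n}^i)$$
have the same law. The replay loss and the actual loss of task $i$ are the same function of these two tuples. Their expectations therefore agree.

The joint stream of all tasks is also stationary, so the best comparator losses on the two windows have equal expectations. Hence (5) bounds the expected regret against the best comparator of the epoch.

Round 1 costs at most $(V+NU)L$. The epoch lengths satisfy
$$\sum\sqrt n\le\frac{\sqrt{2T}-1}{\sqrt2-1}\le\frac72\sqrt T-1.$$
The sum of the minimal comparator losses over round 1 and the epochs is at most the overall minimum. Adding the bounds proves the theorem. ∎

### A.2 Proof of Theorem 2

For $\mathbf c\in[0,\infty)^N$, define
$$\nu(\mathbf c)^2=\sum_{i,j}c_ic_j|\phi_i\cdot\phi_j|=U^2\Big(\sum_ic_i\Big)^2+V\sum_iV_ic_i^2 .$$
Choose unit vectors $\mathbf a_i$ with $\mathbf a_i\cdot\Theta\phi_i=\|\Theta\phi_i\|$. The Cauchy–Schwarz inequality gives
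$$\sum_ic_i\|\Theta\phi_i\|=\Big\langle\Theta,\sum_ic_i\mathbf a_i\phi_i^\top\Big\rangle\le\|\Theta\|\,\nu(\mathbf c). \tag{6}$$

For a set $G$ of tasks, put $\nu_G=\nu(\mathbf 1_G)$ and $f_t^G(\Theta)=\sum_{i\in G}\ell_t^i(\Theta\phi_i)$. By (6), $f_t^G$ is $L\nu_G$-Lipschitz. Let $\lambda_t$ be the value of $\lambda$ used to predict in round $t$. Then $\lambda_1=2L\nu_{[N]}$.

We use the standard stability estimate. Let $H,H'$ be $\lambda$-strongly convex, with minimizers $\Theta,\Theta'$. Adding the two quadratic growth inequalities yields
$$\lambda\|\Theta-\Theta'\|^2\le(H'-H)(\Theta)-(H'-H)(\Theta'). \tag{7}$$
In particular, $\|\Theta-\Theta'\|\le C/\lambda$ if $H'-H$ is $C$-Lipschitz. The objectives in (3) differ by the $\lambda_1$-Lipschitz function $f_t-f_{t-1}$, so
$$\lambda\|P_t(\lambda)-Q_t(\lambda)\|^2\le W_t(\lambda)\le\lambda_1^2/\lambda. \tag{8}$$

**Lemma 1** *On every sequence, $\mathrm{Regret}_T\le5\lambda_T$. Moreover, for every $\lambda$ in the grid $\Lambda=\{2^j\lambda_1:j\ge0\}$,*
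$$\lambda_T>\lambda\quad\Longrightarrow\quad\sum_{t=1}^TW_t(\lambda)>\lambda. \tag{9}$$

*Proof* Write $P_t,Q_t,W_t$ for the values at $\lambda_t$. Put $\Phi_0=0$ and $\Phi_t=\frac{\lambda_t}2\|Q_t\|^2+F_t(Q_t)$. We claim that
$$\Phi_{t-1}+f_t(P_t)\le\frac{\lambda_t}2\|P_t\|^2+F_t(P_t)\le\Phi_t+W_t.$$
The first inequality holds because $\Phi_{t-1}$ is a minimum and $\lambda_t$ is nondecreasing. For the second, the first objective in (3) is no larger at $P_t$ than at $Q_t$, and we add (4). Summing over $t$ gives, for every $\Theta$,
$$\sum_tf_t(P_t)-F_T(\Theta)\le\frac{\lambda_T}2\|\Theta\|^2+\sum_tW_t .$$

Consider the rounds that use a given $\lambda$. The counter is at most $\lambda$ before the last of them, and by (8) that round adds at most $\lambda$. Summing $2\lambda$ over the grid values up to $\lambda_T$ gives $\sum_tW_t\le4\lambda_T$. Comparators have $\|\Theta\|^2\le2$, which proves the first claim.

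If $\lambda_T>\lambda$, the counter exceeded $\lambda$ while that value was in use. The quantities $W_t(\lambda)$ are defined and nonnegative in all other rounds too, so (9) follows. ∎

To prove part (a), suppose that $\lambda_T>\lambda_1$ and apply (8) and (9) with $\lambda=\lambda_T/2$. This gives $\lambda^2<T\lambda_1^2$. So in all cases $\lambda_T\le2\lambda_1\sqrt T$, and
$$\mathrm{Regret}_T\le20L\sqrt{(V^2+N^2U^2)T}\le20(V+NU)L\sqrt T.$$

Part (b) rests on the next lemma. Let $\boldsymbol\delta_t\in[0,1]^N$ have the entry $\delta_t^G$ at every $i\in G$.

**Lemma 2** *For every fixed $\lambda>0$ and every $t$,*
$$\mathbb E\,W_t(\lambda)\le\frac{L^2}\lambda\Big(13\sum_G\nu_G^2+4\nu(\boldsymbol\delta_t)^2\Big).$$

*Proof* For $t=1$ this follows from (8). Let $t\ge2$, and abbreviate $P_t(\lambda),Q_t(\lambda),W_t(\lambda)$ to $P,Q,W$. Define
$$X_G=f_t^G(P)-f_t^G(Q),\qquad Y_G=f_{t-1}^G(P)-f_{t-1}^G(Q),\qquad R_G=L\sum_{i\in G}\|(P-Q)\phi_i\|.$$
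Then $W=\sum_G(X_G-Y_G)$ and $|X_G|,|Y_G|\le R_G$. All these variables are bounded, by (8).

*Moving one clock.* Fix $\epsilon>0$ and a group $G$, and write $Z^G=(z_1^G,\dots,z_t^G)$. Take a coupling as in Sect. 4.2 whose failure event $B_G$ has probability at most $\delta_t^G+\epsilon$. Extend $(z_1',\dots,z_{t-1}')$ by drawing $z_t'$ from the stream's conditional law given that history. The result $Z'^G$ has the law of $Z^G$. We construct the pair $(Z^G,Z'^G)$ independently of the other groups.

Use primes for quantities computed after replacing $Z^G$ by $Z'^G$, with the other groups unchanged. The modified data have the original law, so
$$\mathbb E(X_G-Y_G)=\mathbb E(X_G-Y_G'). \tag{10}$$

*Success.* Suppose that the coupling succeeds by deleting entry $J\le t-1$. The last entry is retained, so $f_{t-1}'^G=f_t^G$. The two objectives in (3) change by
$$2f_t^G-f_J^G-f_{t-1}^G\qquad\text{and}\qquad f_t'^G-f_J^G,$$
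respectively. Although many examples may have moved in time, all other terms cancel. By (7),
$$\|P-P'\|\le4L\nu_G/\lambda,\qquad\|Q-Q'\|\le2L\nu_G/\lambda.$$
Since $Y_G'=f_t^G(P')-f_t^G(Q')$, we obtain
$$|X_G-Y_G'|\le6L^2\nu_G^2/\lambda. \tag{11}$$

*Failure.* On $B_G$ we use $X_G-Y_G'\le R_G+R_G'$. Define functions $\alpha_G,\beta_G$ with values in $[0,1]$ by
$$\alpha_G(Z^G)=\Pr(B_G\mid Z^G),\qquad\beta_G(Z'^G)=\Pr(B_G\mid Z'^G).$$
Independence from the other groups gives
$$\mathbb E[\mathbf 1_{B_G}R_G]=\mathbb E[\alpha_G(Z^G)R_G].$$
Together with equality in law, it also gives
$$\mathbb E[\mathbf 1_{B_G}R_G']=\mathbb E[\beta_G(Z'^G)R_G']=\mathbb E[\beta_G(Z^G)R_G].$$
Put $c_G=\alpha_G(Z^G)+\beta_G(Z^G)$. Failure thus contributes at most $\mathbb E[c_GR_G]$ to (10). This expression involves only the original data.

*Summing over groups.* Let $\mathbf c$ have the entry $c_G$ at every $i\in G$. By (6), Young's inequality and (8),
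$$\sum_Gc_GR_G\le L\|P-Q\|\,\nu(\mathbf c)\le\frac W2+\frac{L^2\nu(\mathbf c)^2}{2\lambda}.$$
Combine this with (10) and (11), and move $\mathbb EW/2$ to the left:
$$\mathbb EW\le\frac{L^2}\lambda\Big(12\sum_G\nu_G^2+\mathbb E\,\nu(\mathbf c)^2\Big).$$

The variables $c_G$ are independent and lie in $[0,2]$, so their variances are at most 1. Their means are at most $2(\delta_t^G+\epsilon)$. Since $\nu^2$ is a quadratic form with nonnegative coefficients,
$$\mathbb E\,\nu(\mathbf c)^2=\nu(\mathbb E\mathbf c)^2+\sum_G\operatorname{Var}(c_G)\,\nu_G^2\le4\nu(\boldsymbol\delta_t+\epsilon\mathbf 1)^2+\sum_G\nu_G^2 .$$
Letting $\epsilon\to0$ proves the lemma. ∎

It remains to handle the data-dependent value $\lambda_T$. Put
$$A=L^2\sum_{t=1}^T\Big(13\sum_G\nu_G^2+4\nu(\boldsymbol\delta_t)^2\Big).$$
The term $t=1$ shows that $A\ge\lambda_1^2$. For each fixed $\lambda\in\Lambda$, Eq. (9), Lemma 2 and Markov's inequality give $\Pr(\lambda_T>\lambda)\le A/\lambda^2$.

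Let $\lambda_*$ be the grid value in $[\sqrt A,2\sqrt A)$. Then
$$\mathbb E\lambda_T\le\lambda_*+\sum_{\lambda\in\Lambda,\ \lambda\ge\lambda_*}\lambda\Pr(\lambda_T>\lambda)\le\lambda_*+\frac{2A}{\lambda_*}\le3\sqrt A.$$
By Lemma 1, $\mathbb E\,\mathrm{Regret}_T\le15\sqrt A$.

Finally, $\sum_G\nu_G^2=U^2M+V^2$ and $\nu(\boldsymbol\delta_t)^2\le U^2\Delta_t^2+V^2$. Hence
$$A\le17L^2\Big(V^2T+U^2\Big(MT+\sum_t\Delta_t^2\Big)\Big).$$
Since $15\sqrt{17}<62$, part (b) follows. ∎

### A.3 Proof of Corollary 1

Use singleton groups. It suffices to bound the coefficient $\delta_t$ of one stream for $t\ge2$.

1. Delete the first entry. By stationarity, the shortened sequence has the required law, so $\delta_t=0$.

2. Keep the first $t-2$ entries, and couple $z_{t-1}'$ maximally with $z_t$. When these agree, deleting entry $t-1$ succeeds. Hence $\delta_t\le\varepsilon_t$.

3. If the original delay is $s$, give the second copy the delay $s-1$ modulo $h$, which is again uniform. Deleting the first entry succeeds whenever $s\ge1$. Hence $\delta_t\le1/h$.

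4. Put $n=t-1$, and let $K\sim\mathrm{Bin}(n,q)$ count the pauses in the first $n$ rounds. If $K\ge1$, delete one of these paused rounds uniformly at random.

   Given $K$, the remaining pattern is uniform among the patterns of length $n-1$ with $K-1$ pauses. Indeed, each such pattern arises from exactly $n$ pairs of an original pattern and a deleted position. The independent pause indicator of round $t$ is retained, and the shortened pattern generates the shortened stream. It therefore suffices to couple $K-1$ with $K'\sim\mathrm{Bin}(n-1,q)$.

   Since $\Pr(K'=j-1)=\frac j{nq}\Pr(K=j)$, a maximal coupling gives
$$\delta_t\le\frac12\,\mathbb E\Big|1-\frac K{nq}\Big|\le\frac1{2\sqrt{q(t-1)}}.$$

In each case $M=N$ and $\sum_t\Delta_t^2\le N^2\rho^2$, so Theorem 2(b) applies. ∎

### A.4 Proof of Theorem 3

Take scalar models, examples $s\in\{-1,1\}$, and the loss $L\max\{0,B-sw\}$ with $B=U+\max_iV_i$. Suppose that each sign $s_t^i$ is fair given the earlier rounds. Then the learner's expected loss is at least $LB$ per example. The loss is linear on all comparators, so
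$$\mathbb E\,\mathrm{Regret}_T\ge LU\,\mathbb E\Big|\sum_{t,i}s_t^i\Big|+L\sum_iV_i\,\mathbb E\Big|\sum_ts_t^i\Big|. \tag{12}$$
We use Khintchine's inequality [20]: for independent fair signs $\sigma_j$ and reals $a_j$, we have $\mathbb E|\sum_ja_j\sigma_j|\ge(\frac12\sum_ja_j^2)^{1/2}$.

First, give each group one independent fair sign per round, shared by its members. Then $\delta_t^G=0$ for $t\ge2$, and (12) is at least $L(U\sqrt{MT}+V\sqrt T)/\sqrt2$.

Second, put $a_t=\delta_{t+1}$ for $t<T$ and $a_T=0$. For fixed $\sigma\in\{-1,1\}^T$, draw all signs independently with $\mathbb Es_t^i=a_t\sigma_t$, again one per group and round. Consecutive laws are within total variation distance $(a_t+a_{t-1})/2\le\delta_t$. The coupling of case 2 above therefore gives $\delta_t^G\le\delta_t$.

If $\sigma$ is uniform, each sign is fair given the earlier rounds. By (12) and Jensen's inequality, the regret averaged over $\sigma$ is at least
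$$LUN\,\mathbb E\Big|\sum_ta_t\sigma_t\Big|\ge LUN\Big(\frac12\sum_{t\ge2}\delta_t^2\Big)^{1/2}.$$
Some fixed $\sigma$ attains this value. The larger of the two lower bounds is at least their average, which proves the claim with the constant $1/(2\sqrt2)$.

For the ranking loss, take $\mathbf x=1$, and use rank $k$ for $s=1$ and rank 1 for $s=-1$. Every model has expected loss at least $k-1$ on a fair sign. A comparator with zero thresholds and $|w|\le1$ has loss $(k-1)(1-sw)$. Thus (12) holds with $k-1\ge L/\sqrt2$ in place of $L$, and the constant becomes $1/4$. ∎

### A.5 Proof of Proposition 1

Let $\zeta=\epsilon/(NLT^2)$. After the models of round $t$ are chosen, select a unit vector $\mathbf a_t$ orthogonal to $\mathbf a_1,\dots,\mathbf a_{t-1}$ and to all models played so far. The assumption on $p$ makes this possible. Answer the queries of this round using $L\max_{j\le t}(\mathbf a_j\cdot\mathbf w-j\zeta)$.

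Define $\ell(\mathbf w)=L\max_{j\le T}(\mathbf a_j\cdot\mathbf w-j\zeta)$. At a model played in round $t$, the term with index $j\ge t$ equals $-j\zeta$. The terms with $j>t$ are thus strictly below the term with $j=t$. So every answer is valid for $\ell$, and every played loss is at least $-LT\zeta$.

The comparator with $\mathbf u=-(U/\sqrt T)\sum_j\mathbf a_j$ and $\mathbf v^i=\mathbf 0$ has loss at most $-LU/\sqrt T$. Summing over the $NT$ examples proves the claim. ∎

### A.6 Proof of Proposition 2

Take orthonormal vectors $\mathbf e_j$ for $j\in[N]$ and $\mathbf a_{i,s}$ for $i\in[N]$, $s\in\mathbb Z_{2N}$. Let $(\mathbf h_s)_{s\in\mathbb Z_{2N}}$ enumerate $\pm\mathbf e_1,\dots,\pm\mathbf e_N$.

Fix $\sigma\in\mathbb Z_{2N}^T$. Each task draws an independent uniform key $\kappa_i\in\mathbb Z_{2N}$ once. In round $t$, an independent fair coin gives task $i$ one of the two losses
$$-\mathbf a_{i,\kappa_i}\cdot\mathbf w\qquad\text{or}\qquad\max_s\big(\mathbf a_{i,s}+\tfrac12\mathbf h_{\sigma_t+\kappa_i-s}\big)\cdot\mathbf w .$$
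Both are convex and $(\sqrt5/2)$-Lipschitz. For fixed $\sigma$, the streams are independent. Their marginals do not depend on $t$, because $\sigma_t+\kappa_i$ is uniform.

Now draw $\sigma$ uniformly. The second loss is at least $(\mathbf a_{i,\kappa_i}+\frac12\mathbf h_{\sigma_t})\cdot\mathbf w$, and $\mathbf h_{\sigma_t}$ has mean zero given the keys and the past. So the learner's expected loss is nonnegative.

Put $\mathbf S=\sum_t\mathbf h_{\sigma_t}$, $S_j=\mathbf S\cdot\mathbf e_j$ and $\gamma=U/\sqrt{2N}$. The global comparator
$$\mathbf u=\gamma\sum_i\mathbf a_{i,\kappa_i}-\gamma\sum_j\operatorname{sign}(S_j)\,\mathbf e_j$$
has norm at most $U$. At $\mathbf u$, the term $s=\kappa_i$ of the maximum is at least $\gamma/2$, and every other term is at most $\gamma/2$. The two losses are therefore $-\gamma$ and $\gamma+\frac12\mathbf h_{\sigma_t}\cdot\mathbf u$. Averaging over the coins, the expected total loss of $\mathbf u$ is $-\frac{N\gamma}4\sum_j\mathbb E|S_j|$.

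With $m=T/N\ge1$, we have $\mathbb ES_j^2=m$ and $\mathbb ES_j^4\le3m^2+m\le4m^2$. Hölder's inequality gives
$$\mathbb E|S_j|\ge(\mathbb ES_j^2)^{3/2}(\mathbb ES_j^4)^{-1/2}\ge\sqrt m/2.$$
The average regret is thus at least $NU\sqrt T/(8\sqrt2)$, and some fixed $\sigma$ attains this value. Multiplying the losses by $2L/\sqrt5$ completes the proof, since $4\sqrt{10}<13$. ∎

## References

1. Agarwal A, Duchi JC (2013) The generalization ability of online algorithms for dependent data. IEEE Trans Inf Theory 59
2. Bousquet O, Elisseeff A (2002) Stability and generalization. J Mach Learn Res 2
3. Cavallanti G, Cesa-Bianchi N, Gentile C (2010) Linear algorithms for online multitask classification. J Mach Learn Res 11
4. Cesa-Bianchi N, Laforgue P, Paudice A, Pontil M (2022) Multitask online mirror descent. Trans Mach Learn Res. arXiv:2106.02393
5. Chen S, Zhang YJ, Tu WW, Zhao P, Zhang L (2024) Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. J Mach Learn Res 25
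6. Chiang CK, Yang T, Lee CJ, Mahdavi M, Lu CJ, Jin R, Zhu S (2012) Online optimization with gradual variations. In: COLT
7. Crammer K, Singer Y (2001) Pranking with ranking. In: NIPS
8. Cutkosky A (2019) Combining online learning guarantees. In: COLT
9. Dekel O, Gilad-Bachrach R, Shamir O, Xiao L (2012) Optimal distributed online prediction using mini-batches. J Mach Learn Res 13
10. Denevi G, Ciliberto C, Grazzi R, Pontil M (2019) Learning-to-learn stochastic gradient descent with biased regularization. In: ICML
11. Evgeniou T, Pontil M (2004) Regularized multi-task learning. In: KDD
12. Khodadadian S, Sharma P, Joshi G, Maguluri ST (2022) Federated reinforcement learning: linear speedup under Markovian sampling. In: ICML
13. Li G, Zhao P, Mei T, Yang P, Shen Y, Chang JKY, Hoi SCH (2019) Collaborative online ranking algorithms for multitask learning. Knowl Inf Syst 62(6):2327–2348
14. Mohri M, Rostamizadeh A (2010) Stability bounds for stationary φ-mixing and β-mixing processes. J Mach Learn Res 11
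15. Nemirovski AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley
16. Rakhlin A, Sridharan K (2013) Online learning with predictable sequences. In: COLT
17. Sachs S, Hadiji H, van Erven T, Guzmán C (2022) Between stochastic and adversarial online convex optimization: improved regret bounds via smoothness. In: NeurIPS. arXiv:2202.07554
18. Shalev-Shwartz S, Shamir O, Srebro N, Sridharan K (2010) Learnability, stability and uniform convergence. J Mach Learn Res 11
19. Sherman U, Koren T, Mansour Y (2021) Optimal rates for random order online optimization. In: NeurIPS
20. Szarek SJ (1976) On the best constants in the Khinchin inequality. Studia Math 58
21. Thorisson H (2000) Coupling, stationarity, and regeneration. Springer
22. Tu S, Frostig R, Soltanolkotabi M (2024) Learning from many trajectories. J Mach Learn Res 25
23. van Erven T, Grünwald P, Koolen WM, de Rooij S (2011) Adaptive Hedge. In: NIPS
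24. Wang J, Wang W, Srebro N (2017) Memory and communication efficient distributed stochastic optimization with minibatch-prox. In: COLT
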